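\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aremark}[theorem]{Remark}
\newenvironment{remark}{\begin{aremark}\rm}{\end{aremark}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Depth at which Freeness Fails\\ for Jacobians of Neural Networks\\ with Orthogonal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the input-output Jacobian of an untrained neural network of width $n$ and depth $L$ with Haar distributed orthogonal weights. For fixed $L$ and $n\to\infty$ its squared singular values are known to follow the free multiplicative convolution of the laws of the layers. The known proofs discard a matrix of bounded rank in every layer, and so give nothing once $L$ is comparable with $n$. We find how far the law extends. It holds in the Kolmogorov distance, uniformly over all nonlinearities, bias variances and inputs, if and only if $L=o(n^2)$. At depths of order $n^2$ and beyond it fails already for the hyperbolic tangent with small Gaussian biases. For this network we compute the limiting distribution explicitly. It differs in shape from the free log-normal law that is obtained when the diagonal factors of the Jacobian are independent of the weights.
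\end{abstract}

\section{Introduction}

An untrained network of width $n$ and depth $L$ maps an input $x^0\in\mathbb{R}^n$ to an output $x^L$ by the recurrence
\begin{equation}\label{rec}
y^l=O^lx^{l-1}+b^l,\qquad x^l_j=\varphi(y^l_j),\qquad l=1,\dots,L.
\end{equation}
Here the \emph{nonlinearity} $\varphi$ is piecewise differentiable, the \emph{weights} $O^l$ are Haar distributed on $SO(n)$, and the components of the \emph{biases} $b^l$ are centered Gaussian variables of variance $\sigma_b^2$. All weights and bias components are independent. The \emph{Jacobian} of the network is
\begin{equation}\label{jac}
J=D^LO^L\cdots D^1O^1,\qquad D^l=\operatorname{diag}\{\varphi'(y^l_j)\}_{j=1}^n .
\end{equation}
We put $M_n^L=JJ^T$ and $K_n^l=(D^l)^2$, and write $\nu_A$ for the Normalized Counting Measure (NCM) of the eigenvalues of a matrix $A$.

Pennington, Schoenholz and Ganguli \cite{PSG} proposed that for fixed $L$ the measure $\nu_{M_n^L}$ tends, as $n\to\infty$, to the free multiplicative convolution
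\begin{equation}\label{mf}
\nu_{K^L}\boxtimes\dots\boxtimes\nu_{K^1}.
\end{equation}
Here $\nu_{K^l}$ is the law of $\varphi'(\gamma\sqrt{q^{l-1}})^2$ with $\gamma$ standard Gaussian, and
\begin{equation}\label{ql}
q^0=n^{-1}|x^0|^2+\sigma_b^2,\qquad q^l=\E\{\varphi^2(\gamma\sqrt{q^{l-1}})\}+\sigma_b^2 .
\end{equation}
The difficulty is that $D^l$ depends on $O^l$. Pastur \cite{Pa} proved the formula for bounded $\varphi$ and $\varphi'$. Collins and Hayase \cite{CH} proved the corresponding asymptotic freeness for networks without biases. Weights with independent entries are treated in \cite{PaSl,Ya}.

Formula (\ref{mf}) combines a law of large numbers for the diagonal matrices $K_n^l$ with a statement about freeness, namely that $\nu_{M_n^L}$ is close to
\begin{equation}\label{mu}
\mu_n^L:=\nu_{K_n^L}\boxtimes\dots\boxtimes\nu_{K_n^1}.
\end{equation}
The proofs of the latter in \cite{Pa,CH} use the fact that $D^l$ depends on $O^l$ only through one vector. The dependence is removed by a perturbation of bounded rank, at the cost of $O(1/n)$ per layer and $O(L/n)$ in total. The formula is, however, mostly applied to very deep networks whose parameters are tuned to the depth \cite{PSG}. This leads us to ask for which $L$ it holds uniformly in these parameters. Let
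\[
d(\mu,\nu)=\sup_t|\mu([0,t])-\nu([0,t])|
\]
be the Kolmogorov distance, which needs no choice of scale on the spectral axis, and set
\begin{equation}\label{Delta}
\Delta(n,L)=\sup_{\varphi,\,\sigma_b,\,x^0}\E\{d(\nu_{M_n^L},\mu_n^L)\}.
\end{equation}

We prove that $\Delta(n,L)\to0$ exactly when $L=o(n^2)$. The lower bound comes from the network with $\varphi=\tanh$ and small $\sigma_b$. Its limiting spectrum at depths $L\gtrsim n^2$ has an explicit $S$-transform, with one factor predicted by freeness and a second factor created by the dependence of $D^l$ on $O^l$.

The exponent $2$ has a simple heuristic explanation. Suppose that the entries of $\log|D^l|$ have a small spread $\sigma$. The dependence biases the action of a layer by $O(\sigma)$ in one direction out of $n$. Over $L$ layers this moves the logarithms of the singular values by $L\sigma/n$ on average. Their spread is at least of order $\sigma\sqrt L$, and the ratio of the two quantities is at most of order $\sqrt L/n$.

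Joint limits in $n$ and $L$ have been studied for products of matrices with independent entries \cite{HN,HP,HJ}. In particular, the global law of \cite{HP,HJ} holds at any relative rate of $n$ and $L$. Long products of exactly free factors are treated in \cite{BGT}. Corrections of order $1/n$ to signal propagation in orthogonal networks are computed in \cite{DKR,Ca}. The closest random matrix model is that of C\'ebron and Gilliers \cite{CG}, who consider Haar unitary matrices conditioned to fix a vector and find the $1/n$ correction to the traces of fixed polynomials. In our example corrections of this kind accumulate to order one. To our knowledge, neither the threshold $n^2$ nor the limit law has appeared before.

We take from \cite{Pa,CH} the conditioning of $O^l$ on one vector, but we keep the resulting perturbation and estimate its effect. We use two tools for this. The first is subordination \cite{Bi,BB}, together with a factorization through centered resolvents in the spirit of \cite{Ha}. The second is the growth of $k$-dimensional volumes \cite{Ne}, whose relation to the $S$-transform is known from \cite{Ka}.

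Section 2 contains the two main theorems and their proofs. Section 3 contains a general theorem on products of conditioned Haar matrices, which gives the upper bound, and the lemmas used in both sections.

\section{Main Results and their Proofs}

We write $\tr=n^{-1}\Tr$ and $(x,y)=\sum x_jy_j$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Positive constants $C,c_0$ may change from line to line, and $n$ is always large.

For a probability measure $\nu$ on $(0,\infty)$ set
\[
m_\nu(z)=\int\frac{\lambda}{\lambda-z}\,\nu(d\lambda),\qquad z\in\mathbb{C}\setminus\mathbb{R}_+ .
\]
Given $m\in(0,1)$, let $\omega_\nu(m)>0$ be the unique solution of $m_\nu(-\omega)=m$. The $S$-transform of $\nu$ is
\begin{equation}\label{S}
S_\nu(-m)=\frac{1-m}{m\,\omega_\nu(m)} .
\end{equation}
It determines $\nu$ and is multiplicative under $\boxtimes$ \cite{BV}. If $\nu=\nu_A$, we use the subscript $A$ in place of $\nu$.

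Let $v,u$ be unit vectors. We call a random matrix \emph{$(v,u)$-Haar} if its law is that of a Haar distributed $O\in SO(n)$ conditioned on $Ov=u$. We call $u$ \emph{flat} if
\begin{equation}\label{flat}
n\sum_{j}u_j^4\le4,\qquad \min_ju_j^2\ge n^{-9}.
\end{equation}
Finally, $\mathsf M_n^L$ denotes the analog of $M_n^L$ in which the matrices $O^l$ in (\ref{jac}) are replaced by independent copies, while the $D^l$ are kept.

\begin{theorem}\label{t:main}
For any sequence of positive integers $L_n$,
\[
\lim_{n\to\infty}\Delta(n,L_n)=0\quad\Longleftrightarrow\quad\lim_{n\to\infty}L_n/n^2=0 .
\]
\end{theorem}

\begin{theorem}\label{t:tanh}
Let $\varphi=\tanh$, $\sigma_b^2=2\eps^2$ and $|x^0|^2=n\eps$. Let $n\to\infty$ along any sequence, with $L$ and $\eps>0$ depending on $n$ so that
\begin{equation}\label{scal}
\eps^2L\to a\in[0,\infty),\qquad \eps L/n\to c\in(0,\infty).
\end{equation}
Dilate $\nu_{M_n^L}$, $\nu_{\mathsf M_n^L}$ and $\mu_n^L$ by the common factor $(\det M_n^L)^{-1/n}$. Then, weakly in probability:

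(i) the first measure converges to the probability measure $\nu_{a,c}$ on $(0,\infty)$ with
\begin{equation}\label{law}
S_{\nu_{a,c}}(z)=\exp\Big\{-4a(1+2z)-4c\Big(1-\frac1{\sqrt{9+8z}}\Big)\Big\},\qquad -1<z<0;
\end{equation}

(ii) the other two converge to the free log-normal law $\nu_{a,0}$, where $\nu_{0,0}=\delta_1$.
\end{theorem}

\begin{remark}\label{r:main}
(i) The proof of sufficiency in Theorem \ref{t:main} allows a different nonlinearity in every layer and arbitrary biases independent of the weights. No bound on $\varphi'$ is needed, and $\varphi'$ may vanish. The proof also applies to $\mathsf M_n^L$. We do not obtain a rate of convergence.

(ii) The quotient $S_{\nu_{a,c}}/S_{\nu_{a,0}}$ is not constant, so no dilation turns one law into the other. The ratio of the variance to the squared mean, which equals $-(\log S)'(0)$, is $8a+16c/27$ instead of the predicted $8a$. For $L\gg n^2$ we have $a=0$. Freeness then predicts a point mass, whereas the true limit is not degenerate.

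(iii) The deterministic measure (\ref{mf}), with each factor normalized to have geometric mean one, also tends to $\nu_{a,0}$ (see Step 5 below). Thus the example refutes this form of the law too. The network is exactly that of \cite{Pa}, except that $L$, $\sigma_b$ and $q^0$ depend on $n$.

(iv) The factor $(\det M_n^L)^{1/n}$ is exponentially small in the example. This has no effect on (\ref{Delta}), since $d$ is invariant under a common dilation.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $L=o(n^2)$. Put $v^l=x^{l-1}/|x^{l-1}|$, or $v^l=e_n$ if $x^{l-1}=0$, and put $u^l=O^lv^l$. Choose measurably $V(u)\in SO(n)$ with $V(u)e_n=u$. As in \cite{Pa,CH}, write
\[
O^l=V(u^l)(Q^l\oplus1)V(v^l)^T .
\]
Given the biases and the preceding weights, $O^lV(v^l)$ is Haar distributed. Hence $u^l$ is uniform on the sphere, $Q^l$ is Haar distributed on $SO(n-1)$, and all the $u^l,Q^l$ are independent of each other and of the biases. The $D^l$ and $v^l$ are functions of the biases and of $u^1,\dots,u^L$. Conditionally on these, the $O^l$ are therefore independent and $(v^l,u^l)$-Haar.

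A uniform unit vector fails to be flat with probability $O(n^{-3})$. For the first condition in (\ref{flat}), write it as $\gamma/|\gamma|$ with $\gamma$ standard Gaussian and apply Markov's inequality to the sixth central moments of $\sum\gamma_j^2$ and $\sum\gamma_j^4$. For the second, note that each coordinate has density at most $\sqrt n$. Thus all the $u^l$ are flat with probability $1-o(1)$, and Theorem \ref{t:prod} gives $\Delta(n,L)\to0$. For $\mathsf M_n^L$ one conditions instead on the last columns of the independent copies.

If $L/n^2$ does not tend to zero, pass to a subsequence with $n^2/L\to a<\infty$ and take $\eps=n/L$. Then (\ref{scal}) holds with $c=1$. The distance $d$ is dilation invariant and lower semicontinuous under weak convergence. So Theorem \ref{t:tanh} gives $\liminf\Delta(n,L)\ge d(\nu_{a,1},\nu_{a,0})>0$ along the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tanh}]
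By (\ref{scal}), $\eps=O(1/n)$ and $\eps/n=(c+o(1))/L$. When we consider a single layer, a prime marks the quantities at its output, and $\E'$ is the expectation given the preceding layers. We write $O_*(\alpha)$ for a random variable whose conditional $L^p$ norm is at most $C_p\alpha$ for every finite $p$. All error terms are uniform in the layer.

\smallskip
\emph{Step 1: the forward pass.} For a layer with input $x$ and weight $O$ put $s=|x|^2/(n\eps)$, $v=x/|x|$, $u=Ov$ and $g=\sqrt n\,u$. Then
\[
y=\sqrt{\eps s}\,g+\sqrt2\,\eps\gamma,
\]
where $\gamma$ is a standard Gaussian vector independent of $O$. Suppose that
\begin{equation}\label{good}
|s-1|\le n^{-1/8}.
\end{equation}
We have $n^{-1}\sum g_j^4=3+O_*(n^{-1/2})$ and $n^{-1}|\gamma|^2=1+O_*(n^{-1/2})$. Since $\tanh^2y=y^2-\frac23y^4+O(y^6)$ on $\mathbb R$,
\[
s'-s=(8s\eps/n)^{1/2}(u,\gamma)+2\eps(1-s^2)+O_*(\eps n^{-1/2}).
\]
The first term is centered, and the whole increment is $O_*(\sqrt{\eps/n})$. By Taylor's formula and Young's inequality,
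\begin{align*}
\E'(s'-1)^4-(s-1)^4&\le-12\eps(s-1)^4+C\eps\Big(\frac{|s-1|^3}{\sqrt n}+\frac{(s-1)^2}{n}+\frac1{n^2}\Big)\\
&\le C\eps n^{-2}.
\end{align*}
Initially $s=1$. Stop at the first layer whose output violates (\ref{good}). By Markov's inequality this happens within $L$ layers with probability at most $Cn^{1/2}\eps Ln^{-2}=O(n^{-1/2})$. All sums over layers below are stopped at that time, so we may assume (\ref{good}).

Let $H=\log D-\tr\log D$. Since $\log\tanh'y=-y^2+O(y^4)$, we have $H_{jj}=-\eps s(g_j^2-1)+O_*(\eps^{3/2})$. Therefore
\begin{equation}\label{H}
\begin{gathered}
(Hu,u)=-2\eps+O_*(\eps n^{-1/8}),\qquad \tr H^2=2\eps^2+O_*(\eps^2n^{-1/8}),\\
\tr|H|^3=O_*(\eps^3),\qquad \|H\|\le(\Tr H^4)^{1/4}=O_*(\eps n^{1/4}).
\end{gathered}
\end{equation}
In particular $\E'\|H\|^2=o(\eps)$. Next, $x'/|x|$ differs from $u+(2\eps/(sn))^{1/2}\gamma$ by a vector of length $O_*(\eps)$. Hence $v'=x'/|x'|$ satisfies
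\begin{equation}\label{v}
|v'-u|=O_*(\sqrt\eps),\qquad \E'\{1-(u,v')^2\}=2\eps+o(\eps).
\end{equation}

\emph{Step 2: the increments in one layer.} The normalized matrices $N_l=M_n^l/(\det M_n^l)^{1/n}$ satisfy $N_0=1$ and $N'=e^HONO^Te^H$. Fix $\xi\in\mathbb R$ and put
\[
F=\tr\log(1+e^{-\xi}N),\quad T=N(N+e^\xi)^{-1},\quad m=\tr T=-\partial_\xi F,\quad p=(Tv,v).
\]
Along the path $e^{tH}ONO^Te^{tH}$, $0\le t\le1$, we have $0\le T\le1$ and
\[
\dot F=2\tr HT,\qquad \dot T=HT+TH-2THT .
\]
With $Y=OTO^T$, Taylor's formula and H\"older's inequality for traces give
\begin{align}
F'-F&=2\tr HY+2\tr(H^2Y-HYHY)+O(\tr|H|^3),\label{dF0}\\
m'-m&=2\tr H(Y-Y^2)+O(\tr H^2),\label{dm0}\\
T'&=Y+HY+YH-2YHY+O(\|H\|^2).\label{dT0}
\end{align}
Given $u$ and $\gamma$, the matrix $H$ and the vector $v'$ are fixed and $O$ is $(v,u)$-Haar. We apply Lemma \ref{l:mom}(i) with $B=H$. It shows that the conditional means of $\Tr HY$, $\Tr H^2Y$ and $\Tr HYHY$ are, respectively,
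\[
\tfrac{n}{n-1}(Hu,u)(p-m),\qquad m\Tr H^2+O(\|H\|^2),\qquad m^2\Tr H^2+O(\|H\|^2).
\]
It also shows that the first terms on the right of (\ref{dF0}) and (\ref{dm0}) are $O(\eps/n)$ in $L^2$. By (\ref{H}) and (\ref{scal}) we obtain
\begin{gather}
\E'\{F'-F\}=L^{-1}\big[-4c(p-m)+4am(1-m)+o(1)\big],\label{dF}\\
\E'(F'-F)^2+\E'(m'-m)^2=O(L^{-2}).\label{varF}
\end{gather}

We turn to $p'=(T'v',v')$. Write $Yu=pu+f$. Given $u$ and $\gamma$, the vector $f$ has a fixed length at most $1$ and a uniformly distributed direction in $u^\perp$. By (\ref{dT0}),
\[
p'=(Yv',v')+2(HYu,u)-2(HYu,Yu)+O(\|H\|^2+\|H\|\,|v'-u|).
\]
By (\ref{mean}), the conditional mean of the first term is $p-\frac n{n-1}(1-(u,v')^2)(p-m)$. Since $\Tr H=0$, that of the next two terms is $2(Hu,u)(p(1-p)+O(1/n))$. Thus (\ref{H}) and (\ref{v}) give
\begin{equation}\label{dp}
\E'\{p'-p\}=-2\eps\,[2p(1-p)+p-m]+o(\eps).
\end{equation}
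Moreover, $p'-p=2(f,v'-u)+O(|v'-u|^2+\|H\|)$ and $\E'(f,v'-u)^2=O(\eps/n)$. Hence
\begin{equation}\label{varp}
\E'(p'-p)^2=o(\eps).
\end{equation}

\emph{Step 3: averaging of $p$.} The bracket in (\ref{dp}) equals $2(p-p_-)(p_+-p)$, where
\[
p_\pm(m)=\tfrac14\big(3\pm\sqrt{9-8m}\big),\qquad p_+(m)-1\ge\tfrac12(1-m).
\]
The function $W=(p-p_-(m))^2$ is smooth on $[0,1]^2$. Since $1/L=o(\eps)$, relations (\ref{varF})--(\ref{varp}) imply
\[
\E'\{W'-W\}=-8\eps(p_+-p)W+o(\eps)\le-4\eps(1-m)W+o(\eps).
\]
We sum over the layers and use $\eps L\to\infty$. This shows that $L^{-1}\sum_{l<L}(1-m_l)W_l\to0$ in probability.

By (\ref{varF}) and Doob's inequality, the martingale part of $F_l$ tends to zero in probability, uniformly in $l\le L$. So (\ref{dF}) gives $\max_lF_l\le F_0+C$ with probability $1-o(1)$. By Jensen's inequality $1-m_l\ge e^{-F_l}$, and therefore $L^{-1}\sum_{l<L}W_l\to0$ in probability. We may thus replace $p$ by $p_-(m)$ in the sum of the terms (\ref{dF}). For every $\xi$ we get, in probability,
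\begin{equation}\label{HJ}
\max_{l\le L}\Big|F_l(\xi)-F_0(\xi)-\frac1L\sum_{j<l}\mathcal H(m_j(\xi))\Big|\to0,
\end{equation}
where
\[
\mathcal H(m)=4am(1-m)+4c(m-p_-(m)).
\]

\emph{Step 4: the limit.} Every subsequence has a further subsequence along which (\ref{HJ}) holds almost surely for all rational $\xi$. Fix such a realization. For $j\ge1$ the derivatives $\partial_\xi^jF_l$ are bounded by constants depending only on $j$. Hence (\ref{HJ}) holds locally uniformly in $\xi$. By the Arzel\`a--Ascoli theorem, the functions $F_{\lfloor tL\rfloor}(\xi)$, together with their $\xi$-derivatives, are relatively compact for locally uniform convergence on $[0,1]\times\mathbb R$, and their limits are continuous. Every limit satisfies
\[
F(t,\xi)=F_0(\xi)+\int_0^t\mathcal H(-\partial_\xi F(t',\xi))\,dt'.
\]
Thus $m=-\partial_\xi F$ is a $C^1$ solution of
\[
\partial_tm+\mathcal H'(m)\,\partial_\xi m=0,\qquad m(0,\xi)=(1+e^\xi)^{-1}.
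\]
It is constant along characteristics, so $m(1,\cdot)$ is the inverse of
\begin{equation}\label{char}
m\mapsto\log\frac{1-m}m+\mathcal H'(m).
\end{equation}
Here $\mathcal H'(m)=4a(1-2m)+4c(1-(9-8m)^{-1/2})$ is bounded and decreasing, so (\ref{char}) is a bijection of $(0,1)$ onto $\mathbb R$.

The limit does not depend on the subsequence. Hence $m_{N_L}(-e^\xi)\to m(1,\xi)$ in probability for every $\xi$. As $m(1,\xi)$ tends to $1$ and $0$ at $-\infty$ and $+\infty$, no mass escapes to $0$ or to $\infty$. It follows that $\nu_{N_L}$ converges to a probability measure on $(0,\infty)$. By (\ref{S}) and (\ref{char}), its $S$-transform is $S(-m)=e^{-\mathcal H'(m)}$. This proves (i).

\smallskip
\emph{Step 5: the free prediction.} For $\mathsf M_n^L$, the matrix $O$ of Step 2 is Haar distributed and independent of $H$. Then $\Tr HY$ and $\Tr H(Y-Y^2)$ are centered, with variance $O(\eps^2)$ by Proposition \ref{p:facts}(i). The means of the quadratic terms are as before, as is seen by conditioning on one column of $O$. Thus (\ref{varF}) holds, and (\ref{dF}) holds without the term containing $c$. Doob's inequality gives (\ref{HJ}) with $c=0$, and Step 4 gives the limit $\nu_{a,0}$.

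Now let $h$ be a centered random variable, $\nu$ the law of $e^{2h}$, and $k(t)=(1+e^{-t})^{-1}$. By Taylor's formula, uniformly in $\xi$,
\[
m_\nu(-e^\xi)=k(-\xi)+2k''(-\xi)\,\E h^2+O(\E|h|^3).
\]
Since $k''=k'(1-2k)$, for fixed $m$ and $\E|h|^3\to0$ this gives
\begin{equation}\label{Sexp}
-\log S_\nu(-m)=2(1-2m)\,\E h^2+O(\E|h|^3).
\end{equation}
By (\ref{H}), $\sum_l\tr(H^l)^2\to2a$ and $\sum_l\tr|H^l|^3\to0$ in probability. So the $S$-transform of the dilated measure $\mu_n^L$ at $-m$ tends to $e^{-4a(1-2m)}$. Inverting the monotone functions $\omega(m)$ and arguing as at the end of Step 4, we obtain (ii).

Finally, the map in (\ref{ql}) is increasing and equals $q+2(\eps^2-q^2)+O(q^3)$. It preserves $[(1-\delta)\eps,(1+\delta)\eps]$ for every fixed $\delta\in(0,1)$ and large $n$. Hence $q^l=\eps(1+o(1))$ uniformly in $l$, and (\ref{Sexp}) also proves Remark \ref{r:main}(iii).
\end{proof}

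\section{Auxiliary Results}

The upper bound in Theorem \ref{t:main} rests on the following result, which makes no reference to networks and imposes no condition on the diagonal factors.

\begin{theorem}\label{t:prod}
Let $L=o(n^2)$. For $l\le L$ let $D^l$ be non-random real diagonal matrices, $v^l$ unit vectors, $u^l$ flat unit vectors, and $O^l$ independent $(v^l,u^l)$-Haar matrices. Put $K^l=(D^l)^2$ and
\[
M^0=1,\quad M^l=D^lO^lM^{l-1}(O^l)^TD^l,\qquad \mu^0=\delta_1,\quad\mu^l=\nu_{K^l}\boxtimes\mu^{l-1},
\]
where $\nu_{K^l}$ is the NCM of $K^l$. Then $\E\{d(\nu_{M^L},\mu^L)\}\to0$, uniformly in the $D^l$, $v^l$ and $u^l$.
\end{theorem}

\begin{proof}
We use Proposition \ref{p:facts} and Lemmas \ref{l:complex}--\ref{l:small} below. By approximation, lower semicontinuity of $d$ and Fatou's lemma, we may assume that all $D^l$ are invertible. Write $M=M^L$, $\mu=\mu^L$ and
\[
\mathcal E(t)=\E\,|\nu_M([0,t])-\mu([0,t])|.
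\]
It suffices to show that $\mathcal E(t)\to0$ uniformly in the data and in those $t>0$ that are not atoms of $\mu$. Indeed, one-sided limits extend this to all intervals $[0,t]$ and $[0,t)$. Their values at the quantiles of $\mu$ of orders $j/N$ control $d$ up to $1/N$.

Fix $\eta\in(0,1/8)$ and put $R=e^{3/\eta}$ and $\delta=\eta/(2R)$. Constants may depend on $\eta$. For $z=te^{i\theta}$ with $0<\theta\le\pi/2$ set
\begin{equation}\label{Theta}
h_\nu(\theta)=\sin\theta\;\Im m_\nu(z),\qquad\Theta_\nu(z)=\int\arg(\lambda-z)\,\nu(d\lambda).
\end{equation}
We use the same definition of $\Theta_\nu$ in the whole upper half-plane, with the principal argument.

Let $\alpha$ and $\alpha'$ be the angles at $\lambda$ and $z$ of the triangle with vertices $0,\lambda,z$. Then $\alpha=-\arg(\lambda-z)$ and $\alpha+\alpha'=\pi-\theta$. By the law of sines, $h_\nu(\theta)=\int\sin\alpha\sin\alpha'\,d\nu$ and
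\[
\Big|\frac{\alpha}{\pi-\theta}-\mathbf 1_{\lambda\le t}\Big|=\frac{\min(\alpha,\alpha')}{\pi-\theta}\le(\sin\alpha\sin\alpha')^{1/2}.
\]
Consequently
\begin{equation}\label{count}
\Big|\nu([0,t])+\frac{\Theta_\nu(z)}{\pi-\theta}\Big|\le h_\nu(\theta)^{1/2}.
\end{equation}
We distinguish two cases, according to how much mass $\mu$ has near $t$.

\smallskip
\emph{Case 1: $h_\mu(\pi/2)\ge\delta$.} Since $t$ is not an atom, $h_\mu(\theta)\to0$ as $\theta\to0$. Choose $\theta$ with $h_\mu(\theta)=\delta$, and put $m=m_\mu(z)$ and $\rho=1-1/m$. Apply Proposition \ref{p:facts}(iii) successively for $l=L,\dots,1$. We obtain points $w_l,\zeta_l$ with arguments in $[\theta,\arg\rho]$ such that
\[
w_L=z,\quad w_0=\rho,\quad w_{l-1}\zeta_l=\rho w_l,\quad m_{\mu^l}(w_l)=m_{K^l}(\zeta_l)=m .
\]
In particular $\sum_l(\arg\rho-\arg\zeta_l)=\arg\rho-\theta$.

Lemma \ref{l:complex} applies to each layer, conditionally on the preceding ones. Denote its quantities for the $l$th layer by $\sigma_l$, $\chi_{l-1}$, $\chi_l$ and $\vartheta_l$. By (\ref{sig}),
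\begin{equation}\label{sumsig}
\sum_l\sigma_l^2\le C,\qquad\text{hence}\qquad\sum_l\sigma_l\le C\sqrt L .
\end{equation}
Since $\chi_0=0$, estimate (\ref{step}) and the discrete Gronwall inequality give
\[
\max_l\E|\chi_l|+\sum_l\E|\vartheta_l|\le C(\sqrt L/n+r_n)=o(1).
\]
By (\ref{phase}), $\sum_l\vartheta_l=\Theta_M(z)-\Theta_\mu(z)$. By (\ref{sig}), $|h_M(\theta)-\delta|\le|\chi_L|$. Applying (\ref{count}) to both measures, we get $\mathcal E(t)\le2\sqrt\delta+o(1)$.

\smallskip
\emph{Case 2: $h_\mu(\pi/2)<\delta$.} Put $\bar\mu=\mu((t,\infty))$. For $\omega\in[t/R,tR]$ we have
\[
\Big|\frac\lambda{\lambda+\omega}-\mathbf 1_{\lambda>t}\Big|\le R\min\Big(\frac\lambda t,\frac t\lambda\Big)\le\frac{2R\lambda t}{\lambda^2+t^2}.
\]
The integral of the last expression with respect to $\mu$ is $2Rh_\mu(\pi/2)$. Hence
\begin{equation}\label{plateau}
|m_\mu(-\omega)-\bar\mu|<\eta,\qquad\omega\in[t/R,tR].
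\end{equation}
In the notation of Lemma \ref{l:vol}, let $\Lambda=\sum_l\Lambda_{K^l}$ and $\Sigma=\sum_l\sigma_{K^l}^2(1/2)$. On $[\eta,1-\eta]$ that lemma gives
\begin{equation}\label{conc}
\Lambda'(m)=\log\frac{m\,\omega_\mu(m)}{1-m},\qquad\Lambda''(m)\le-c_0\Sigma .
\end{equation}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M=JJ^T$, with $J$ as in (\ref{jac}), and put $V_k=\sum_{j\le k}\log\lambda_j$. Take $k\in[\eta n,(1-\eta)n]$ and an independent, uniformly distributed $k$-dimensional subspace $F_0$. Write $A|_F$ for the compression of $A$ to $F$. The determinant of $J^TJ|_{F_0}$ is at most $e^{V_k}$, and its mean over $F_0$ is at least $\binom nk^{-1}e^{V_k}\ge2^{-n}e^{V_k}$. By Lemma \ref{l:small}, with probability $1-o(1)$,
\[
0\le V_k-\log\det(J^TJ|_{F_0})\le n .
\]
Volumes multiply, so $\det(J^TJ|_{F_0})=\prod_l\det(K^l|_{O^lF_{l-1}})$, where $F_l=D^lO^lF_{l-1}$. By Lemma \ref{l:vol}(ii),
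\[
\E\big|\log\det(J^TJ|_{F_0})-n\Lambda(k/n)\big|\le C\big(\sqrt{L\Sigma}+n^{3/4}\Sigma+1\big)=o(n)(1+\Sigma).
\]
Take two such indices with $k_2-k_1\ge\eta n$. With probability $1-o(1)$, the quotient $(V_{k_2}-V_{k_1})/(k_2-k_1)$ is within $2/\eta+c_0\eta\Sigma/2$ of the mean of $\Lambda'$ over $[k_1/n,k_2/n]$. The quotient lies between $\log\lambda_{k_2}$ and $\log\lambda_{k_1}$. By (\ref{conc}), the mean lies between $\Lambda'(k_2/n)+c_0\eta\Sigma/2$ and $\Lambda'(k_1/n)-c_0\eta\Sigma/2$. The terms with $\Sigma$ cancel, and $|\log(m/(1-m))|\le1/\eta$ on $[\eta,1-\eta]$. So with probability $1-o(1)$
\begin{equation}\label{quant}
\lambda_{k_2}\le R\,\omega_\mu(k_1/n),\qquad\lambda_{k_1}\ge R^{-1}\omega_\mu(k_2/n).
\end{equation}

If $\bar\mu\le1-4\eta$, take $k_1=\lceil n(\bar\mu+\eta)\rceil$ and $k_2=k_1+\lceil\eta n\rceil$. By (\ref{plateau}), $\omega_\mu(k_1/n)<t/R$, and then (\ref{quant}) gives $\lambda_{k_2}<t$. If $\bar\mu\ge4\eta$, take $k_2=\lfloor n(\bar\mu-\eta)\rfloor$ and $k_1=k_2-\lceil\eta n\rceil$, which gives $\lambda_{k_1}>t$ in the same way. It follows that $|\nu_M((t,\infty))-\bar\mu|\le4\eta$ with probability $1-o(1)$, the omitted bounds being trivial.

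In both cases $\mathcal E(t)\le4\eta+2\sqrt\delta+o(1)$ uniformly. It remains to let $\eta\to0$.
\end{proof}

We now collect the known facts that we need.

\begin{proposition}\label{p:facts}
(i) A function on $SO(n)$ that is $1$-Lipschitz for $\|\cdot\|_2$ has variance at most $C/n$ under the Haar law and under any $(v,u)$-Haar law.

(ii) Let $B_n,X_n$ be non-random complex symmetric matrices of bounded norm, each with convergent $*$-moments, and let $O_n$ be $(v_n,u_n)$-Haar. Then the $*$-moments of $(B_n,O_nX_nO_n^T)$ converge in probability to those of a $*$-free pair in a $C^*$-algebra with a faithful tracial state $\tau$.

(iii) Let $\nu_1,\nu_2$ be probability measures with compact support in $(0,\infty)$. Put $\nu=\nu_1\boxtimes\nu_2$ and $\rho=1-1/m_\nu$. There are analytic self-maps $z_1,z_2$ of $\mathbb C\setminus\mathbb R_+$, preserving the negative half-axis, such that
\[
m_\nu(z)=m_{\nu_1}(z_1(z))=m_{\nu_2}(z_2(z)),\qquad z_1(z)z_2(z)=z\rho(z).
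\]
If $\Im z>0$, then $\arg z\le\arg z_j\le\arg\rho<\pi$, and with $\Theta$ as in (\ref{Theta}),
\begin{equation}\label{phase}
\Theta_\nu(z)=\Theta_{\nu_1}(z_1)+\Theta_{\nu_2}(z_2)-\arg(1-\rho).
\end{equation}

(iv) If $b,y$ are $*$-free, $\tau(b)=\tau(y)=0$ and $p\ge1$, then
\[
\|(by)^p\|\le(4p+1)\,\|b\|\,\|y\|\,\big(\tau(b^*b)\,\tau(y^*y)\big)^{(p-1)/2}.
\]

(v) If a sum of $n$ independent Bernoulli variables has integer mean $k$, then $k$ is its most probable value. In particular, its probability is at least $1/(n+1)$.
\end{proposition}

Item (i) is the Poincar\'e inequality for $SO(n)$ and $SO(n-1)$, see \cite[Section 8.1]{PaSh}. Item (ii) for Haar matrices on $O(n)$ is in \cite{CS}. A $(v,u)$-Haar matrix can be coupled with such a matrix so that their difference has rank at most $3$ (use a reflection and the rotation in the proof of Lemma \ref{l:mom}), and this does not affect the limit.

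Item (iii), apart from (\ref{phase}), is the subordination theorem of \cite{Bi,BB} in the variable $1/z$. To get (\ref{phase}), put $U_\nu(z)=\int\log(\lambda-z)\,d\nu$, so that $dU_\nu=(1-m_\nu)\,dz/z$. Then $U_\nu(z)-U_{\nu_1}(z_1)-U_{\nu_2}(z_2)+U_{\delta_1}(\rho)$ has zero derivative, and it is real for $z<0$.

Item (iv) is a Haagerup type inequality, cf.\ \cite{HL}. We recall its proof. On the free product Hilbert space a centered element $x$ is the sum of a creation part and an annihilation part, each of norm $\tau(x^*x)^{1/2}$, and a length preserving part of norm at most $\|x\|$. In an alternating product, a term survives only if it consists of creation parts, then at most one length preserving part, then annihilation parts. There are $4p+1$ such terms. Item (v) is Darroch's theorem \cite{Da}.

\medskip
The first lemma replaces the bound by the rank with bounds that are proportional to the spread of the layer.

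\begin{lemma}\label{l:mom}
Let $O$ be $(v,u)$-Haar. Let $X,X_1$ be complex symmetric matrices of norm at most $1$, and put $Y=OXO^T$, $Y_1=OX_1O^T$ and $\chi=\tr X$. Let $B,B_1$ be diagonal, with $\Tr B=0$ and $|B_1|\le|B|$. Put $\sigma^2=\tr|B|^2$ and $\beta=\sigma+|Bu|$.

(i) For every $u$,
\begin{align}
\E Y&=(Xv,v)\,uu^T+\frac{n\chi-(Xv,v)}{n-1}(1-uu^T),\label{mean}\\
\E|\Tr BY|^2&\le C(\sigma^2+|(Bu,u)|^2),\label{lin}\\
\E|\Tr B_1Y_1B(Y-\chi)|&\le C\|B\|\beta,\label{quad}\\
\E\|B(Y-\chi)B\|_2^2&\le C(n\sigma^4+\|B\|^2\beta^2).\label{hs}
\end{align}

(ii) If $u$ is flat and $\|B\|\le1$, then the right side of (\ref{hs}) is at most $C(n\sigma^4+n^{1/2}\sigma^2)$, and
\begin{multline}\label{all}
\E\big\{|\Tr BY_1|+|\Tr B_1Y_1BY|+\|B\|_2\|BYB\|_2\big\}\\
\le C\sigma+Cn\sigma^2(|\chi|+\sigma+n^{-1/4}).
\end{multline}
\end{lemma}

\begin{proof}
Formula (\ref{mean}) holds because the law of $Y$ is invariant under conjugation by rotations fixing $u$. It gives $|\E\Tr BY|\le2|(Bu,u)|$. The variance of $\Tr BY$ is at most $C\sigma^2$ by Proposition \ref{p:facts}(i), and (\ref{lin}) follows.

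For the other two bounds, first let $O$ be Haar distributed. Then $\E Y=\chi$, and the entries of $Y$ and $Y_1$ have variance at most $C/n$. So the left side of (\ref{hs}) is at most $Cn\sigma^4$. The covariances $\E\{(Y_1)_{jk}(Y-\chi)_{kj}\}$ are $O(1/n)$, and by symmetry they take one value for $j=k$ and one for $j\ne k$. Since $\Tr B=0$, the trace in (\ref{quad}) has mean $O(\sigma^2)$. Its variance is at most $C\|B\|^2\sigma^2$ by Proposition \ref{p:facts}(i).

Now let $U$ be the rotation in the plane of $Ov$ and $u$ that takes $Ov$ to $u$. Then $UO$ is $(v,u)$-Haar, and replacing $O$ by $UO$ amounts to replacing $B,B_1$ by $U^TBU,U^TB_1U$. The plane has an orthonormal basis $u,u'$ with $u'$ uniform on the unit sphere of $u^\perp$. We have
\[
\|U^TBU-B\|_1\le4(|Bu|+|Bu'|),
\]
and the same bound holds for $B_1$. The right side is $O(\beta)$ in $L^2$. So the replacement changes the trace in (\ref{quad}) and the norm in (\ref{hs}) by $O(\|B\|\beta)$ in $L^2$. This proves (i).

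If $u$ is flat, then $|(Bu,u)|\le2\sigma$ by the Schwarz inequality. Also $\max u_j^2\le2n^{-1/2}$, so $\beta\le3n^{1/4}\sigma$. Together with $\|B\|\le\min(1,\sqrt n\,\sigma)$, this gives (ii).
\end{proof}

By rescaling, the lemma remains true when its hypotheses on norms hold up to constant factors. The next lemma treats one layer at a complex spectral parameter. Its constants do not depend on $\theta$, which allows us to resolve clusters of eigenvalues of arbitrarily small width.

\begin{lemma}\label{l:complex}
Fix $\delta>0$. Let $0<\theta\le\pi/2$, $\sin\theta\,\Im m\ge\delta$, $\rho=1-1/m$ and $\kappa=m(1-m)$. Let $w,\zeta,w'$ have arguments in $[\theta,\arg\rho]$ and satisfy $w\zeta=\rho w'$. Let $D$ be real diagonal and invertible, with $K=D^2$ and $m_K(\zeta)=m$. Let $M>0$ and $M'=DOMO^TD$, where $O$ is $(v,u)$-Haar and $u$ is flat. For a fixed choice of $\kappa^{1/2}$ put
\begin{gather*}
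B=\kappa^{-1/2}\big(K(K-\zeta)^{-1}-m\big),\qquad\sigma^2=\tr|B|^2,\\
\chi=\kappa^{-1/2}(m_M(w)-m),\qquad\chi'=\kappa^{-1/2}(m_{M'}(w')-m),\\
\vartheta=\Theta_{M'}(w')-\Theta_M(w)-\Theta_K(\zeta)+\arg(1-\rho).
\end{gather*}
Then there are a constant $C$ and a sequence $r_n\to0$, both depending only on $\delta$, such that
\begin{gather}
|\kappa|^{1/2}\sin\theta\le1,\qquad\arg\rho\le C\theta,\qquad\sigma^2\le C(\arg\rho-\arg\zeta)/\theta,\label{sig}\\
\E\{|\chi'-\chi|+|\vartheta|\}\le C\sigma/n+C\sigma^2|\chi|+r_n\sigma^2.\label{step}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: a priori bounds.} Let $\psi,\alpha,\alpha_K,\alpha'$ be the arguments of $\rho,w,\zeta,w'$, so that $\alpha+\alpha_K=\psi+\alpha'$. For $\lambda>0$ we have $|\lambda-\zeta|\ge\max(\lambda,|\zeta|)\sin\theta$, and likewise for $w$ and $w'$. Hence $\Im m$, $|m|$ and $|1-m|$ all lie in $[\delta/\sin\theta,1/\sin\theta]$. It follows that $|\kappa|\asymp\theta^{-2}$ and $\sin\psi=\Im m/|\kappa|\asymp\theta$. If $\psi>\pi/2$, then $|m-\frac12|<\frac12$, and so $\sin\theta\ge2\delta$. Thus $\psi\le C\theta$ in all cases, and the sines of all angles in $[\theta,\psi]$ are comparable to $\theta$.

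Define
\[
X=\kappa^{-1/2}\big(M(M-w)^{-1}-m\big),\qquad A=(-\zeta/\kappa)^{1/2}D(K-\zeta)^{-1},
\]
and define $X'$ in the same way from $M'$ and $w'$. Then $\chi=\tr X$, $\chi'=\tr X'$ and $\Tr B=0$. The norms of $A,B,X,X'$ are at most $C$. Moreover,
\[
A^2=1+B_1,\qquad B_1=\gamma_0B-B^2,\qquad\gamma_0=(1-2m)\kappa^{-1/2}=O(1).
\]

For $T=M(M-w)^{-1}$ the matrix $e^{-i\alpha}(T-1)T^*$ is Hermitian. Taking the imaginary part of its trace, we find
\[
|\kappa|\sin\alpha\;\tr|X-\chi|^2=\Im(e^{i\alpha}\tr T)-|\tr T|^2\sin\alpha .
\]
The right side equals $|\kappa|\sin(\psi-\alpha)$ if $\tr T=m$, and in general differs from this by $O(|\chi|/\theta)$. The same computation applies to $K$. Therefore
\[
\tr|X-\chi|^2=\frac{\sin(\psi-\alpha)}{\sin\alpha}+O(|\chi|),\qquad\sigma^2=\frac{\sin(\psi-\alpha_K)}{\sin\alpha_K}.
\]
This completes the proof of (\ref{sig}). Multiplying the two formulas gives
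\begin{equation}\label{gap}
\sigma^2\tr|X-\chi|^2=1-\frac{\sin\psi\,\sin\alpha'}{\sin\alpha\,\sin\alpha_K}+O(|\chi|)\le1-c_0+C|\chi|.
\end{equation}

\emph{Step 2: two identities.} Put $N=OMO^T$, $Y=OXO^T$ and $G=-BY$. Direct multiplication, using $w\zeta=\rho w'$, gives
\begin{equation}\label{fact}
1-G=m^{-1}(K-\zeta)^{-1}(KN-w')(N-w)^{-1}.
\end{equation}
The matrix $KN$ is similar to $M'$, so $1-G$ is invertible. We claim that
\begin{equation}\label{ident}
X'=B+AY(1-G)^{-1}A,\qquad n\vartheta=\Arg(1-G),
\end{equation}
where $\Arg$ denotes the sum of the principal arguments of the eigenvalues. For the first identity, $X'-B$ and $AY(1-G)^{-1}A$ are both equal to
\[
\kappa^{-1/2}D(K-\zeta)^{-1}(w'-\zeta N)(KN-w')^{-1}D .
\]
For the second, define diagonal matrices $K_s$, $0\le s\le1$, by
\[
(K_s-\zeta)^{-1}=s(K-\zeta)^{-1}+(1-s)\tr(K-\zeta)^{-1}.
\]
Then $K_1=K$ and $K_0=\zeta/\rho$. The set $\{(k-\zeta)^{-1}:\Im k\le0\}$ is convex, so $\Im K_s\le0$. Hence the eigenvalues of $K_s-\zeta$ and of $K_sN-w'$, which is similar to $N^{1/2}K_sN^{1/2}-w'$, lie in the open lower half-plane.

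Formula (\ref{fact}) remains true with $sG,K_s$ in place of $G,K$. So $1-sG$ is invertible for all $s\in[0,1]$, and $G$ has no eigenvalue in $[1,\infty)$. The function
\[
\Arg(K_sN-w')-\Arg(K_s-\zeta)-\Arg(1-sG)
\]
is therefore continuous in $s$. By (\ref{fact}) it is constant modulo $2\pi$, so it is constant. At $s=0$ the first two matrices are $K_0(N-w)$ and $K_0(1-\rho)$, and the function equals $n\Theta_M(w)-n\arg(1-\rho)$. Its value at $s=1$ gives the second identity.

\smallskip
\emph{Step 3: a bound that is effective for small $\sigma$.} For $p\ge2$, (\ref{ident}) gives
\begin{equation}\label{exp1}
X'=B+\sum_{j=0}^{p-1}AYG^jA+Z_p,\qquad Z_p=AY(1-G)^{-1}G^pA .
\end{equation}
All terms other than $Z_p$ are bounded, so $\|Z_p\|\le C_p$. Next, for $\lambda\notin[1,\infty)$,
\[
\Big|\arg(1-\lambda)+\Im\sum_{j=1}^{p-1}\lambda^j/j\Big|\le Cp|\lambda|^p .
\]
This follows from the power series if $|\lambda|\le1-1/p$, and from the termwise bound otherwise. By Weyl's inequality between eigenvalues and singular values,
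\begin{equation}\label{exp2}
\Big|n\vartheta+\Im\sum_{j=1}^{p-1}j^{-1}\Tr G^j\Big|\le Cp\,\|G^p\|_1 .
\end{equation}

Take $p=3$ and put $\Gamma=\|B\|_2\|BYB\|_2$, so that $\|G^3\|_1\le C\Gamma$. Denote singular values, in decreasing order, by $s_j(\cdot)$. The number $j_0$ of singular values of $G^2$ that exceed $1/2$ is at most $4\|G^2\|_2^2\le C\Gamma$. Since $1-G^2=(1+G)(1-G)$, we have $s_{j_0+1}((1-G)^{-1})\le C$. Hence $s_{j_0+j}(Z_3)\le Cs_j(G^3)$ for $j\ge1$, and
\[
\|Z_3\|_1\le Cj_0+C\|G^3\|_1\le C\Gamma.
\]
Taking traces in (\ref{exp1}), we find
\begin{align*}
n(\chi'-\chi)={}&\gamma_0\Tr BY-\Tr BY^2\\
&-\Tr B^2Y-\Tr B_1YBY+\Tr BY^2BY+O(\Gamma).
\end{align*}
Every term here and in (\ref{exp2}) is covered by (\ref{all}). Thus
\begin{equation}\label{light}
\E\{|\chi'-\chi|+|\vartheta|\}\le C\sigma/n+C\sigma^2(|\chi|+\sigma+n^{-1/4}).
\end{equation}

\emph{Step 4: a bound that is effective for the other $\sigma$.} We claim that there are $c_1>0$ and $\tilde r_n\to0$, depending only on $\delta$, such that
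\begin{equation}\label{heavy}
\E\{|\chi'-\chi|+|\vartheta|\}\le C\sigma^2|\chi|+\tilde r_n\qquad\text{if }|\chi|\le c_1 .
\end{equation}
By compactness, it suffices to prove this, with $C$ depending only on $\delta$, along sequences of data for which $\gamma_0$, $\chi$ and the $*$-moments of $B$ and $X$ converge. We keep the notation $\gamma_0,\chi$ for the limits. By Proposition \ref{p:facts}(ii), $(B,Y-\chi)$ converges to a centered free pair $(b,y)$.

If $c_1$ is small, then (\ref{gap}) and Proposition \ref{p:facts}(iv) give $\|(by)^{p_0}\|\le1/4$ for some $p_0=p_0(\delta)$. Put $g_x=-b(y+x)$ for $x\in\mathbb C$. After decreasing $c_1$ we have $\|g_x^{p_0}\|\le1/2$ for $|x|\le2c_1$, and so $\|g_x^p\|\le Ce^{-c_0p}$ for all $p$. The functions
\[
f_1(x)=\tau\big((1+\gamma_0b-b^2)(y+x)(1-g_x)^{-1}\big)-x,\qquad f_2(x)=-\sum_{j\ge1}\frac{\tau(g_x^j)}j
\]
are therefore analytic in this disc.

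Both vanish at $x=0$. Indeed, after splitting $1+\gamma_0b-b^2$ into a constant and a centered part, every term is the trace of an alternating product of centered free elements. Both are also $O(\tau(b^*b))$ in the disc. The terms linear in $b$ vanish by freeness, and the other terms contain two factors $b$, to which we apply the Schwarz inequality. By the Schwarz lemma,
\[
|f_1(\chi)|+|f_2(\chi)|\le C\tau(b^*b)\,|\chi| .
\]

It remains to identify these values as limits. Fix $p$. By the convergence of $*$-moments, all but $o(n)$ singular values of $(1-G)^{-1}$ are at most $C$, and all but $o(n)$ singular values of $G^p$ are at most $Ce^{-c_0p}$. Here and in the next sentence the error terms are understood in probability. Since $\|Z_p\|+\|G^p\|\le C_p$, we get $n^{-1}(\|Z_p\|_1+\|G^p\|_1)\le Ce^{-c_0p}+o(1)$.

Let first $n\to\infty$ and then $p\to\infty$ in (\ref{exp1}) and (\ref{exp2}). We obtain $\chi'-\chi\to f_1(\chi)$ and $\vartheta\to\Im f_2(\chi)$ in probability. These variables are bounded, so they also converge in mean. This proves (\ref{heavy}).

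Finally, use (\ref{light}) if $|\chi|>c_1$ (then $\sigma\le C|\chi|$) or if $\sigma\le\tilde r_n^{1/3}$, and use (\ref{heavy}) otherwise. This gives (\ref{step}) with $r_n=C(\tilde r_n^{1/3}+n^{-1/4})$.
\end{proof}

The following lemma describes the action of one layer on volumes.

\begin{lemma}\label{l:vol}
Let $K>0$ be diagonal and $m\in[\eta,1-\eta]$. Put $\omega=\omega_K(m)$, $\kappa=m(1-m)$, $\Pi=K(K+\omega)^{-1}$, $B=\kappa^{-1/2}(\Pi-m)$, $\sigma_K^2(m)=\tr B^2$, $\sigma=\sigma_K(1/2)$ and
\[
\Lambda_K(m)=\tr\log(1+K/\omega)+m\log(m\omega)+(1-m)\log(1-m).
\]
Then, with constants depending only on $\eta$:

(i) $\Lambda_K'(m)=-\log S_K(-m)$ and $\Lambda_K''(m)\le-c_0\sigma^2$;

(ii) if $F$ is a subspace of dimension $k=mn$ and $O$ is $(v,u)$-Haar with flat $u$, then
\[
\E\big|\log\det(K|_{OF})-n\Lambda_K(m)\big|\le C(\sigma+n^{3/4}\sigma^2+n^{-2}).
\]
\end{lemma}

\begin{proof}
(i) The expression for $\Lambda_K$ is stationary in $\omega$, which gives $\Lambda_K'$. Since $dm/d\log\omega=-\tr\Pi(1-\Pi)=-\kappa(1-\sigma_K^2)$, we have $\sigma_K^2<1$ and
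\[
\Lambda_K''=-\frac{\sigma_K^2}{\kappa(1-\sigma_K^2)}\le-\sigma_K^2 .
\]
The diagonal entries of $\Pi$ satisfy $d(\Pi_i-\Pi_j)/d\log\omega=-(\Pi_i-\Pi_j)(1-\Pi_i-\Pi_j)$. If $K$ is not scalar, it follows that $|d\log(\kappa\sigma_K^2)/d\log\omega|\le2$. So $|d\log\sigma_K^2/dm|\le5/\kappa$ wherever $\sigma_K^2\le1/2$. Thus $\log\min(\sigma_K^2,1/2)$ is Lipschitz on $[\eta,1-\eta]$, and $\sigma_K(m)\asymp\sigma$ there. If $K$ is scalar, both quantities vanish. This proves (i).

\smallskip
(ii) Let $P$ be the orthogonal projection onto $OF$, and put $Y=\kappa^{-1/2}(P-m)$ and $G=-BY$. Then $\Tr Y=0$,
\[
\det(K|_{OF})=\det(KP+1-P),\qquad\kappa(1-G)=(1-m)\Pi P+m(1-\Pi)(1-P).
\]
Since $K=\omega\Pi(1-\Pi)^{-1}$, comparison of the determinants gives
\[
Z:=e^{-n\Lambda_K(m)}\det(K|_{OF})=\det(1-G).
\]

We first prove a tail bound for $\log Z$. Let $\lambda$ be the squared length of the projection of $v$ onto $F$. The subspace $OF$ is represented by the unit $k$-vector
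\[
\mathbf f=g_1\wedge\dots\wedge g_{k-1}\wedge\big(\sqrt\lambda\,u+\sqrt{1-\lambda}\,g_0\big),
\]
where $g_0,\dots,g_{k-1}$ is a uniformly distributed orthonormal frame in $u^\perp$. By the Cauchy--Binet formula, $\det(K|_{OF})=\sum_{|I|=k}K_I\mathbf f_I^2$ with $K_I=\prod_{j\in I}K_{jj}$. By the symmetry of the frame,
\[
\E\mathbf f_I^2=\frac{\lambda\,u(I)}{\binom{n-1}{k-1}}+\frac{(1-\lambda)(1-u(I))}{\binom{n-1}{k}},\qquad u(I)=\sum_{j\in I}u_j^2 .
\]
By (\ref{flat}), $\binom nk\E\mathbf f_I^2\in[n^{-9},n]$. The number $e^{-n\Lambda_K(m)}\binom nk^{-1}\sum_IK_I$ is the ratio of two probabilities of exactly $k$ successes in $n$ independent trials. The success probabilities are $\Pi_j$ in the numerator and $m$ in the denominator. By Proposition \ref{p:facts}(v), we conclude that $n^{-C}\le\E Z\le n^C$.

Given $g_1,\dots,g_{k-1}$, we have $Z=|f+Ag_0|^2$ for a fixed vector $f$ and a fixed linear map $A$ on the $(n-k)$-dimensional space on whose unit sphere $g_0$ is uniform. The conditional mean $Q$ of $Z$ is at most $(|f|+\|A\|)^2$. If $|f|\ge2\|A\|$, then $Z\ge Q/9$. Otherwise $Q\le9\|A\|^2$, and the component of $f+Ag_0$ along a top left singular vector of $A$ has density at most $\sqrt n/\|A\|$. In both cases the conditional mean of $Z^{-1/4}$ is at most $n^CQ^{-1/4}$.

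Moreover, $Q$ is a nonnegative quadratic form in $g_1\wedge\dots\wedge g_{k-1}$. Indeed, the term linear in $g_0$ has mean zero, and the average of the quadratic term is $(n-k)^{-1}$ times its sum over a fixed orthonormal basis of $u^\perp$. So Lemma \ref{l:small} gives $\E Z^{-1/4}\le n^C$. By Markov's inequality $\mathbf P\{|\log Z|>y\}\le n^Ce^{-y/4}$. Hence, for every event $\Omega'$,
\begin{equation}\label{tail}
\E\{|\log Z|\,\mathbf 1_{\Omega'}\}\le C\,\mathbf P(\Omega')\log n+n^{-2}.
\end{equation}

If $\sigma\ge n^{-1/4}$, then (\ref{tail}) for the whole space already proves the claim. Let $\sigma<n^{-1/4}$, and take $\Omega'=\{\|G^2\|>1/4\}$. By Lemma \ref{l:mom}(ii) with $\chi=0$, we have $\mathbf P(\Omega')\le Cn^{1/2}\sigma^2$. Outside $\Omega'$ the eigenvalues of $G$ have modulus at most $1/2$, so
\[
|\log Z|\le|\Tr G|+|\Tr G^2|+C\|G^3\|_1 .
\]
By (\ref{all}), the right side has mean at most $C(\sigma+n^{3/4}\sigma^2)$. Together with (\ref{tail}), this completes the proof.
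\end{proof}

The last lemma shows that a random volume is rarely much smaller than its mean.

\begin{lemma}\label{l:small}
Let $Q$ be a nonzero nonnegative quadratic form on $\bigwedge^k\mathbb R^d$. Let $g_1,\dots,g_k$ be a uniformly distributed orthonormal frame, and put $\mathbf g=g_1\wedge\dots\wedge g_k$. Then, with an absolute constant $C$,
\[
\E\{Q(\mathbf g)^{-1/4}\}\le(k+1)^C\,(\E Q(\mathbf g))^{-1/4}.
\]
\end{lemma}

\begin{proof}
The exterior product of independent standard Gaussian vectors $\gamma_1,\dots,\gamma_k$ is distributed as $\mathbf g$ times an independent positive scalar. By Jensen's inequality for this scalar, it suffices to prove the bound for the Gaussian product.

Let $Q_i$ be the conditional mean of $Q(\gamma_1\wedge\dots\wedge\gamma_k)$ given $\gamma_1,\dots,\gamma_i$, and put $r=k-i+1$. Given $\gamma_1,\dots,\gamma_{i-1}$, the form $Q$ becomes a nonnegative form $Q'$ on $\bigwedge^r\mathbb R^d$. Also $Q_i/Q_{i-1}=(W\gamma_i,\gamma_i)$ with $W\ge0$ and $\Tr W=1$. In any orthonormal basis,
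\[
Q_{i-1}=r!\sum_{|I|=r}Q'(e_I),\qquad Q_i\big|_{\gamma_i=e_1}=(r-1)!\sum_{|I|=r,\ I\ni1}Q'(e_I).
\]
Hence $\|W\|\le1/r$, and $rW$ is a convex combination of orthogonal projections of rank $r$. By convexity of $t\mapsto t^{-1/4}$,
\[
\E\{(W\gamma_i,\gamma_i)^{-1/4}\}\le\Big(\frac r2\Big)^{1/4}\frac{\Gamma(r/2-1/4)}{\Gamma(r/2)}\le1+\frac Cr .
\]
The product of these bounds over $r=1,\dots,k$ is at most $(k+1)^C$.
\end{proof}

\end{document}
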